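\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\title{\LARGE\bf Minimax Optimality Beyond Linear Models:\\ Symmetric Mirror Descent and the $H^\infty$ Gain of Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic mirror descent (SMD) is minimax optimal for linear models: in every dimension, its worst-case energy gain from the disturbances to the prediction errors is one. For neural networks, the known versions of this property are local or conditional. In this paper we determine the optimal global gain, over all causal estimators, when the guarantee must not deteriorate with the dimension. For a leaky ReLU neuron with slopes $a$ and $b$, the gain is the Kantorovich constant $(a+b)^2/(4ab)$. More precisely, we find the exact minimax value for every step size up to $1/b$, and show that it is attained by the symmetric SMD (SSMD) of Azizan and Hassibi. Every other nonzero positively homogeneous network, including a single ReLU, has infinite gain. In contrast, networks of any depth with smooth activations admit gain one, with a penalty on the weights that depends on neither the widths nor the input dimension. For two-layer ReLU networks in dimension $d$, gain one is restored by enlarging the penalty by a factor $\log d\,\log\log d$, and a factor $\log d$ is necessary. The lower bounds come from a construction that uses the same weight energy at many scales. The result on smooth networks comes from a contraction inequality for sequential Rademacher complexity that has no logarithmic factor.
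\end{abstract}

\section{Introduction}

Stochastic mirror descent (SMD) \cite{nemirovski}, and stochastic gradient descent in particular, enjoys a strong form of robustness. For a linear model with square loss, the energy of the prediction errors never exceeds that of the disturbances, and no algorithm has a smaller worst-case ratio \cite{hsk96}. Ever since this $H^\infty$ optimality was discovered, there have been efforts to carry it over to neural networks \cite{hsk94,hk95,rupp}. Azizan and Hassibi \cite{ah-iclr,ah} extended it to general potentials and losses and, under a convexity condition, to nonlinear models. Their risk-sensitive analysis in \cite{ah} also produced a new algorithm, symmetric SMD (SSMD), whose further study they left open. To our knowledge, the optimal global gain has not been determined even for one rectified neuron.

Here we show that \emph{SSMD is the minimax optimal algorithm for a leaky ReLU neuron} in high dimension, and that the minimax value is larger than one. We then find the optimal gain of every positively homogeneous network, and of deep networks with smooth activations. The answer depends on whether the activation has a corner. All lower bounds hold for arbitrary causal estimators, with no restriction on memory or computation.

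Section~\ref{sec:background} sets up the problem and recalls earlier work. Section~\ref{sec:main} contains the main theorems and their proofs. Section~\ref{sec:other} gives a nearly matching upper bound for ReLU networks and a risk-sensitive consequence, and Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}

\subsection{Parametric Models}

Consider data generated by
\begin{equation}\label{model}
y_i=f(x_i,w)+v_i,\qquad x_i\in\R^d,\quad \|x_i\|\le 1,
\end{equation}
where the weights $w$, the inputs $x_i$ and the noise $v_i$ are arbitrary. Unless stated otherwise, $\|\cdot\|$ is the Euclidean norm, or the Frobenius norm of a matrix. An \emph{estimator} is any rule that forms a prediction $z_i$ from $x_1,\dots,x_i$ and $y_1,\dots,y_{i-1}$. Write
\[
e_i=f(x_i,w)-z_i,\qquad u_i=y_i-z_i=e_i+v_i .
\]
We call a pair $(\gamma,C)$ of nonnegative numbers \emph{achievable} in dimension $d$ if some estimator satisfies
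\begin{equation}\label{achievable}
\sum_{i=1}^T e_i^2\le C\|w\|^2+\gamma\sum_{i=1}^T v_i^2\qquad\text{for all } T,\ w,\ \{x_i\},\ \{v_i\}.
\end{equation}
We refer to $\gamma$ as the \emph{gain} and to the first term on the right as the \emph{penalty}. With overparameterized models in mind, we are mainly interested in penalties that do not grow with $d$.

A gain below one is impossible with any penalty, as soon as two weight vectors give different outputs at some input. Indeed, repeat that input and let every $y_i$ be the midpoint of the two outputs. Then $\sum e_i^2\ge\sum v_i^2$ for one of the two weight vectors, and $\sum v_i^2$ grows linearly in $T$.

\subsection{Minimax Optimality of SMD}

Let $\psi$ be a differentiable, strongly convex potential, with Bregman divergence $D_\psi(w,w')=\psi(w)-\psi(w')-\nabla\psi(w')^T(w-w')$. SMD with step size $\eta$ is the recursion $\nabla\psi(w_i)=\nabla\psi(w_{i-1})-\eta\nabla L_i(w_{i-1})$. We use the square loss $L_i(w)=\frac12(y_i-f(x_i,w))^2$ throughout. For a linear model and $\psi=\frac12\|\cdot\|^2$, this is the LMS algorithm.

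\begin{theorem}[Hassibi et al.\ \cite{hsk96}]\label{thm:lms}
For $f(x,w)=x^Tw$ and $0<\eta<1$, LMS started at $w_0=0$ achieves $(\gamma,C)=(1,1/\eta)$ in every dimension.
\end{theorem}

For nonlinear models, backpropagation is locally $H^\infty$ optimal \cite{hsk94}. Globally optimal estimators are described in \cite{hk95} through an infinite-dimensional recursion. The minimax theorem of \cite{ah-iclr} (see also \cite[Sec.~II-D]{ah}) gives the value one for nonlinear models, with errors measured by $D_{L_i}$, provided that every $\psi-\eta L_i$ is convex. This condition restricts the data. If it holds for all $y_i\in\R$, then letting $y_i\to\pm\infty$ shows that $f(x_i,\cdot)$ is both convex and concave, and hence affine.

\subsection{Symmetric SMD}

The SSMD of \cite[Sec.~III-C]{ah} moves the mirror variable by $\eta x_i(\ell'(y_i)-\ell'(x_i^Tw_{i-1}))$, for a convex function $\ell$. If we put $\sigma=\ell'$ and regard $\ell'(y_i)$ as the measured output, it becomes a learning rule for the neuron $f(x,w)=\sigma(x^Tw)$:
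\begin{equation}\label{ssmd}
z_i=\sigma(x_i^Tw_{i-1}),\qquad \nabla\psi(w_i)=\nabla\psi(w_{i-1})+\eta x_i(y_i-z_i).
\end{equation}
Unlike backpropagation, it has no factor $\sigma'$. In this form the update is also known as descent on the matching loss \cite{hkw}, and its Euclidean version as perceptron learning \cite{rupp} or the GLM-tron \cite{kkks}. These works bound its error from above, and the energy bounds of \cite{rupp} are the closest to our Lemma~\ref{lem:upper}. Noise-free online learning of ReLU networks is studied in \cite{dmm}.

\subsection{Sequential Complexity}

Let $\epsilon_1,\epsilon_2,\dots$ be independent uniform signs. For a class $\G$ of real functions of $x$, define
\[
\Rad(\G)=\sup_{T}\ \sup_{\{x_i\}}\ \frac1{\sqrt T}\,\E\sup_{g\in\G}\Big|\sum_{i=1}^T\epsilon_ig(x_i)\Big|,
\]
where $x_i$ may depend on $\epsilon_1,\dots,\epsilon_{i-1}$. This is the sequential Rademacher complexity of \cite{rst}, normalized and maximized over the horizon. Taking $T=1$ shows that $|g(x)|\le\Rad(\G)$ for $g\in\G$. The value of $\Rad$ is unchanged by passing to the absolutely convex hull. It is at most one for the linear class $\{x^Tw:\|w\|\le1\}$, since $\E\|\sum\epsilon_ix_i\|^2\le T$. For $f$ in the span of $\G$, let $\|f\|_\G$ be the infimum of $\sum|c_j|$ over finite representations $f=\sum c_jg_j$ with $g_j\in\G$.

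The contraction inequality of \cite{rst} loses a factor $\log^{3/2}T$ when a class is composed with a Lipschitz function, so it gives no bound on $\Rad$. This factor was removed in \cite{bdr} under additional assumptions on the complexity of the class. We will see that a logarithmic loss is unavoidable in general, and that it disappears for smooth functions.

We will use one fact from information theory. If $J$ is a random variable and $\beta_i=\E[\epsilon_i\mid\epsilon_1,\dots,\epsilon_{i-1},J]$, then Pinsker's inequality and the chain rule give
\begin{equation}\label{pinsker}
\E\sum_{i=1}^T\beta_i^2\le 2I(\epsilon_1,\dots,\epsilon_T;J).
\end{equation}
The symbol $\lesssim$ hides absolute constants only.

\section{Main Results}\label{sec:main}

We begin with one neuron, for which the minimax problem can be solved exactly, and then turn to networks.

\subsection{Minimax Optimality of SSMD}

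Let $0<a<b$, and suppose that the activation satisfies
\begin{gather}
a\le\frac{\sigma(s)-\sigma(s')}{s-s'}\le b\qquad(s\ne s'),\label{sector}\\
\lim_{s\to-\infty}\frac{\sigma(s)}s=a,\qquad \lim_{s\to+\infty}\frac{\sigma(s)}s=b.\label{tails}
\end{gather}
Every convex function with these limiting slopes qualifies. The basic example is the leaky ReLU $\sigma_{a,b}$, equal to $as$ for $s\le0$ and to $bs$ for $s\ge0$. For $0<\eta\le1/b$, put
\begin{equation}\label{constants}
h=\frac{2ab}{a+b},\qquad r=\frac{b-a}{b+a},\qquad
\gamma_\eta=\frac{1-h\eta}{1-h\eta-r^2}=1+\frac{(b-a)^2}{4ab\,\big(1-\eta\frac{a+b}2\big)} .
\end{equation}

\begin{theorem}[Minimax Optimality of SSMD]\label{thm:main}
Consider the model $y_i=\sigma(x_i^Tw)+v_i$, where $\sigma$ satisfies \eqref{sector} and \eqref{tails}. For every $0<\eta\le1/b$,
\begin{equation}\label{minimax}
\lim_{d\to\infty}\ \inf_{\{z_i\}}\ \sup_{T,w,\{x_i\},\{v_i\}}\
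\frac{\sum_{i=1}^T\big(\sigma(x_i^Tw)-z_i\big)^2}{\frac h\eta\|w\|^2+\sum_{i=1}^Tv_i^2}=\gamma_\eta ,
\end{equation}
where the infimum is over all estimators. SSMD with step size $\eta$, potential $\frac12\|\cdot\|^2$ and $w_0=0$ keeps the ratio at most $\gamma_\eta$ in every dimension.
\end{theorem}

Setting $a=b=1$ in the last expression of \eqref{constants} recovers the value in Theorem~\ref{thm:lms}. As $\eta\to0$, the value $\gamma_\eta$ decreases strictly to the Kantorovich constant
\[
\gamma_*=\frac{(a+b)^2}{4ab}.
\]
Thus a gain $\gamma$ is achievable with $C$ independent of $d$ if and only if $\gamma>\gamma_*$. For the common choice $a=0.01$ and $b=1$, the threshold is about $25.5$.

\subsection{Proof of Theorem \ref{thm:main}}

The upper bound is an energy argument of the kind used in \cite{rupp,hkw,ah-iclr}. It holds for any mirror.

\begin{lemma}\label{lem:upper}
Let $\psi$ be $1$-strongly convex with respect to some norm, and let the inputs have dual norm at most one. If \eqref{sector} holds and $0<\eta\le1/b$, then SSMD satisfies
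\[
\frac1{\gamma_\eta}\sum_{i=1}^Te_i^2+\frac{2h}\eta D_\psi(w,w_T)\le\frac{2h}\eta D_\psi(w,w_0)+\sum_{i=1}^Tv_i^2 .
\]
\end{lemma}

\begin{proof}
Let $\delta_i=x_i^T(w-w_{i-1})$. The three-point identity for $D_\psi$ and strong convexity give
\[
D_\psi(w,w_{i-1})-D_\psi(w,w_i)=\eta u_i\delta_i-D_\psi(w_{i-1},w_i)\ge\eta u_i\delta_i-\tfrac12\eta^2u_i^2 .
\]
Since $h/b=1-r$ and $h/a=1+r$, condition \eqref{sector} implies $|h\delta_i-e_i|\le r|e_i|$. Using $v_i=u_i-e_i$ and minimizing over $u_i$, we get
\[
v_i^2+2hu_i\delta_i-h\eta u_i^2=e_i^2+(1-h\eta)u_i^2+2u_i(h\delta_i-e_i)\ge\Big(1-\frac{r^2}{1-h\eta}\Big)e_i^2=\frac{e_i^2}{\gamma_\eta}.
\]
Multiply the first inequality by $2h/\eta$, combine it with the second, and sum over $i$.
\end{proof}

The difficulty lies in the converse. An estimator may remember all the data, and we must show that this is worth no more than remembering one weight vector. We do so for the more general model $f(x,W)=F(Wx)$, where $W\in\R^{k\times d}$ and $F:\R^k\to\R$ is such that the finite limit
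\begin{equation}\label{recession}
F_\infty(s)=\lim_{t\to\infty}F(ts)/t
\end{equation}
exists for every $s$.

An \emph{experiment} consists of an integer $m$, two maps $s_0,s_1:\Z_m\to\R^k$, two outputs $y^0,y^1\in\R$, and a probability $\pi\in(0,1)$. Let $Y\in\{0,1\}$ have mean $\pi$, let $g$ be independent of $Y$ and uniform on $\Z_m$, and put $S=s_Y(g)$. With $\mu_0,\mu_1$ the averages of $s_0,s_1$, define
\[
V=\Var F_\infty(S),\qquad N=\E\big(y^Y-F_\infty(S)\big)^2,\qquad Q=\pi(1-\pi)\|\mu_1-\mu_0\|^2 .
\]
Think of one round in which the preactivation is $S$ and the output is $y^Y$. It causes an error energy $V$ and uses a noise energy $N$. Storing a fresh copy of $S$ in the weights for each round would use a weight energy $\E\|S\|^2$ per round. The next lemma reduces this to $Q$, the variance of $\E[S\mid Y]$, by using the rest of the energy repeatedly.

\begin{lemma}[Recycling]\label{lem:recycle}
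For every experiment there is a constant $M$ with the following property. Let $K\ge1$, $n=2^K$, $d\ge(2m+1)n$ and $0<\tau<1$. There are random weights $W$, unit inputs $x_i$ and outputs $y_i$, $1\le i<n$, all taking finitely many values, such that on the instance $(tW,\{x_i\},\{ty_i\})$ every estimator satisfies
\begin{equation}\label{energies}
\frac{\E\sum e_i^2}{t^2nK}\ge V-o(1),\qquad
\frac{\E\sum v_i^2}{t^2nK}=N+o(1),\qquad
\frac{\E\|tW\|^2}{t^2nK}=\frac Q{1-\tau}+\frac M{\tau K}.
\end{equation}
The terms $o(1)$ refer to $t\to\infty$, do not depend on the estimator, and vanish if $F=F_\infty$. In particular, every pair that is achievable in dimension $d$ obeys
\begin{equation}\label{necessary}
V\le\gamma N+C\Big(\frac Q{1-\tau}+\frac M{\tau K}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu=\mu_1-\mu_0$. The map $s_1-s_0-\mu$ sums to zero over $\Z_m$, so it equals $A(g+1)-A(g)$ for some $A:\Z_m\to\R^k$. With $B=s_0+\pi\mu-A$, we have
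\begin{equation}\label{split}
s_Y(g)=(Y-\pi)\mu+B(g)+A(g+Y)\qquad\text{for all }Y\in\{0,1\},\ g\in\Z_m .
\end{equation}
Set $M=4\sum_g(\|A(g)\|^2+\|B(g)\|^2)$.

\emph{The tree.} Take a complete binary tree with $n$ leaves, and give the leaves independent uniform labels $g_j\in\Z_m$. For an internal node $\nu$, let $\nu_0$ and $\nu_1$ be its children and $n_\nu$ the number of leaves below it. Note that $\sum_\nu n_\nu=nK$. Let the $Y_\nu$ be independent copies of $Y$, independent of the labels, and define
\[
g_\nu=g_{\nu_0},\qquad \Delta_\nu=g_{\nu_1}-g_{\nu_0},\qquad c_\nu=\Delta_\nu-Y_\nu\pmod m .
\]

\emph{The weights.} For each leaf $j$ and each $l\in\Z_m$, the matrix $W$ has a column $(A,j,l)$ equal to $2\tau^{-1/2}A(g_j-l)$ and a column $(B,j,l)$ equal to $2\tau^{-1/2}B(g_j-l)$. For each internal node, it has a column $\nu$ equal to $\sqrt{n_\nu/(1-\tau)}\,(Y_\nu-\pi)\mu$. All other columns are zero. This gives the last formula in \eqref{energies}.

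\emph{The data.} There is one round for each internal node, in order of increasing height. The input $x_\nu$ has the entry $\sqrt{1-\tau}$ at position $\nu$. It has the entry $\sqrt{\tau/n_\nu}$ at the positions
\[
(B,\,j,\,g_j-g_{\nu_0})\ \text{ for leaves $j$ under $\nu_0$},\qquad
(A,\,j,\,g_j-g_{\nu_1}+c_\nu)\ \text{ for leaves $j$ under $\nu_1$},
\]
and is zero elsewhere. Thus $\|x_\nu\|=1$. Since $g_{\nu_1}-c_\nu=g_\nu+Y_\nu$, identity \eqref{split} gives
\[
Wx_\nu=\sqrt{n_\nu}\,\big[(Y_\nu-\pi)\mu+B(g_\nu)+A(g_\nu+Y_\nu)\big]=\sqrt{n_\nu}\,s_{Y_\nu}(g_\nu).
\]
The output is $y_\nu=\sqrt{n_\nu}\,y^{Y_\nu}$. On the scaled instance, $\E v_\nu^2=t^2n_\nu(N+o(1))$, which gives the second formula in \eqref{energies}.

\emph{What the estimator knows.} Let $H$ be the collection of pairs $(\Delta_{\nu'},Y_{\nu'})$ over the nodes $\nu'$ that precede $\nu$. All earlier inputs and outputs are functions of $H$. So are the differences between labels within the subtree of $\nu_0$, and within that of $\nu_1$. Hence $x_\nu$ and $z_\nu$ are functions of $(H,c_\nu)$.

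Now add one constant to all the leaf labels under $\nu_0$, and another to all those under $\nu_1$. This preserves the law of the labels. It also preserves $H$, because every earlier node lies in one of these two subtrees or has a subtree disjoint from both. Therefore $(g_{\nu_0},g_{\nu_1})$ is uniform on $\Z_m^2$ given $(H,Y_\nu)$, and then so is $(g_\nu,c_\nu)$. It follows that $(Y_\nu,g_\nu)$ is independent of $(H,c_\nu)$ and has the law of $(Y,g)$. Consequently
\[
\E e_\nu^2\ge\Var F(t\sqrt{n_\nu}\,S)=t^2n_\nu(V+o(1)).
\]
Summing over $\nu$ proves \eqref{energies}. Taking expectations in \eqref{achievable} and letting $t\to\infty$ proves \eqref{necessary}.
\end{proof}

We return to Theorem~\ref{thm:main}. By \eqref{tails}, we have $k=1$ and $F_\infty=\sigma_{a,b}$. The minimax value is nondecreasing in $d$, since weights and inputs can be padded with zeros, and it is at most $\gamma_\eta$ by Lemma~\ref{lem:upper}. Suppose that $(\gamma,\gamma h/\eta)$ is achievable in every dimension. Letting $K\to\infty$ and then $\tau\to0$ in \eqref{necessary} shows that
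\begin{equation}\label{ratio}
V\le\gamma\,(N+hQ/\eta)\qquad\text{for every experiment.}
\end{equation}

We choose the experiment from the cases of equality in Lemma~\ref{lem:upper}. Let $\bar e=(1-h\eta)/r$. Since $br+h=b$, the condition $\eta\le1/b$ is equivalent to $\eta\le\bar e/b$. Hence there is a random variable $S_1$ with values in $\{-\bar e/a,\ \bar e/b\}$ and mean $\eta$. At both values, $e=\sigma_{a,b}(S_1)$ satisfies $e^2=\bar e^2$ and $hS_1=e-r\bar e$, so that
\[
(1-e)^2+2hS_1-h\eta=\bar e^2-(1-h\eta)=\bar e^2/\gamma_\eta .
\]
Taking expectations gives $\E(1-e)^2+h\eta=\bar e^2/\gamma_\eta$.

Let $s_0=0$, $y^0=0$ and $y^1=1$, and let $s_1(g)$ have the law of $S_1$. As $\pi\to0$,
\[
V/\pi\to\bar e^2,\qquad N/\pi=\E(1-e)^2,\qquad Q/\pi\to\eta^2,
\]
and so $V/(N+hQ/\eta)\to\gamma_\eta$. If the probabilities of $S_1$ are irrational, we approximate them by rational ones, on which all these quantities depend continuously. By \eqref{ratio}, $\gamma\ge\gamma_\eta$, and the theorem follows. \hfill$\square$

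\medskip
No choice of geometry lowers the threshold $\gamma_*$. Give each $\R^d$ an arbitrary norm $\|\cdot\|_d$, use it in the penalty, and let the inputs lie in the dual unit ball. By Dvoretzky's theorem \cite{dvoretzky}, there are linear maps $E:\R^{d'}\to\R^d$ with $\|w\|\le\|Ew\|_d\le2\|w\|$, where $d'\to\infty$ as $d\to\infty$. For $\|x\|\le1$, the functional $Ew\mapsto x^Tw$ extends to an admissible input by the Hahn--Banach theorem. A guarantee $(\gamma,C)$ for $\|\cdot\|_d$ therefore yields the Euclidean guarantee $(\gamma,4C)$ in dimension $d'$. Thus a bounded $C$ again forces $\gamma>\gamma_*$. For the $q$-norms with $1<q\le2$, Lemma~\ref{lem:upper} shows that SSMD with $\psi=\|\cdot\|_q^2/(2(q-1))$ attains every such $\gamma$.

\subsection{Rectified Networks}

Consider a network of any depth made of ReLU, leaky ReLU and max-pooling units, without biases. Suppose that only the first layer $W$ is unknown, which can only help the estimator. The model is then $F(Wx)$, where $F$ is continuous and positively homogeneous, meaning that $F(ts)=tF(s)$ for $t>0$. The following result gives the optimal gain of every such model. We call $F$ a \emph{monotone neuron} if $F(s)=\sigma_{a,b}(\theta^Ts)$ for some $\theta\ne0$ and $a,b\ge0$.

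\begin{theorem}\label{thm:rectified}
Let $F:\R^k\to\R$ be continuous, positively homogeneous and not identically zero, and let $f(x,W)=F(Wx)$.
\begin{enumerate}
\item If $F$ is a monotone neuron with $ab>0$, then every $\gamma>(a+b)^2/(4ab)$ is achievable with $C$ independent of $d$, and every $\gamma<(a+b)^2/(4ab)$ requires $C\ge c\log d$.
\item If $F$ is a monotone neuron with $ab=0$, such as a ReLU, then every finite $\gamma$ requires $C\ge c\log d$.
\item If $F$ is not a monotone neuron, then $C\ge c\log d$ is required even if \eqref{achievable} is imposed only on noise-free data.
\end{enumerate}
Here $c>0$ depends only on $F$ and $\gamma$, and $d$ is sufficiently large.
\end{theorem}

\begin{proof}
For a monotone neuron, $F(Wx)=\sigma_{a,b}(x^TW^T\theta)$ and $\|W^T\theta\|\le\|\theta\|\|W\|$. The upper bound therefore follows from Lemma~\ref{lem:upper}, with the slopes put in increasing order, or from Theorem~\ref{thm:lms} if $a=b$.

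For the lower bounds it suffices to find an experiment with $Q=0$ and $V>\gamma N$. Indeed, \eqref{necessary} with $\tau=\frac12$ and $K=\lfloor\log_2(d/(2m+1))\rfloor$ then gives $C\ge K(V-\gamma N)/(2M)$.

In the first two cases, take $s_0=0$ and $y^0=0$. For a rational $p\in(0,1)$, let $s_1$ be parallel to $\theta$, with $\theta^Ts_1$ equal to $1-p$ with probability $p$ and to $-p$ otherwise. Then $Q=0$. Let $y^1$ be the mean of $F(s_1)$. As $\pi\to0$,
\[
\frac VN\longrightarrow\frac{\E F(s_1)^2}{\Var F(s_1)}=\frac{b^2(1-p)+a^2p}{\big(b(1-p)+ap\big)^2}.
\]
If $ab>0$, this tends to $(a+b)^2/(4ab)$ as $p\to b/(a+b)$. If $ab=0$, it is unbounded in $p$.

In the third case, we claim that $F$ fails to be monotone along some line. Otherwise, every set $\{F\le\alpha\}$ and its complement are convex. When both are nonempty, separating them shows that $\{F\le\alpha\}$ is a closed half-space. These half-spaces are nested, so they have a common outer normal $\theta$. Thus $F$ is a nondecreasing function of $\theta^Ts$, and by homogeneity it is a monotone neuron. This proves the claim.

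By continuity, that line contains two points $s',s''$ with $F(s')=F(s'')$, and a rational convex combination $\bar s$ of them with $F(\bar s)\ne F(s')$. Let $s_0\equiv\bar s$, and let $s_1$ take the values $s',s''$ with mean $\bar s$. Put $y^0=F(\bar s)$, $y^1=F(s')$ and $\pi=\frac12$. Then $Q=N=0$ and $V>0$, and the data in Lemma~\ref{lem:recycle} are noise-free.
\end{proof}

When $Q=0$, the norm $\|W\|$ in Lemma~\ref{lem:recycle} is not random, and by homogeneity it can be scaled to one. So the lower bounds cannot be avoided by using another function of $\|W\|$ as the penalty.

\subsection{Smooth Networks}

The construction above relies on a corner, which looks the same at every scale. Without a corner, gain one is possible at any depth. Consider
\begin{equation}\label{deep}
f(x,w)=W_L\,\sigma\big(W_{L-1}\cdots\sigma(W_1x)\big),\qquad w=(W_1,\dots,W_L),
\end{equation}
where $W_L$ has one row and $\sigma$ acts on each coordinate. Assume that
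\begin{equation}\label{smooth}
\sigma(0)=0,\qquad|\sigma'(0)|\le1,\qquad\sigma'\text{ is $1$-Lipschitz}.
\end{equation}
This covers $\tanh$, GELU, SiLU and ELU.

\begin{theorem}[Unit Gain for Smooth Networks]\label{thm:smooth}
There are absolute constants $C_0,C_1$ with the following property. Define
\[
P_1=\|W_1\|,\qquad P_{l+1}=C_1\|W_{l+1}\|\,P_l(1+P_l).
\]
For every $L$ and $d$ there is an estimator such that
\[
\sum_{i=1}^Te_i^2\le C_0P_L^2+\sum_{i=1}^Tv_i^2
\]
for all networks \eqref{deep} of any widths, all activations satisfying \eqref{smooth}, and all $T$, $\{x_i\}$ and $\{v_i\}$.
\end{theorem}

The guarantee is global, since neither the weights nor the noise need to be small. The penalty is a polynomial in the norms of the layers. In general it cannot be taken quadratic in $\|W_1\|$. For example, the limit \eqref{recession} of a GELU neuron is a ReLU, so the experiments in the proof of Theorem~\ref{thm:rectified} apply to it.

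\subsection{Proof of Theorem \ref{thm:smooth}}

We first show that a finite value of $\Rad$ gives an estimator with gain one. The estimator is SMD applied to the function $f$ in place of its weights. Building the potential from a martingale inequality is an idea of Pisier \cite{pisier}, brought to online learning in \cite{sst,frs}.

\begin{lemma}\label{lem:mirror}
There is an absolute constant $C_0$ such that, whenever $\Rad(\G)\le1$, some estimator satisfies $\sum e_i^2\le C_0\|f\|_\G^2+\sum v_i^2$ for all $f$ in the span of $\G$ and all data. Equivalently,
\begin{equation}\label{linearized}
2\sum_{i=1}^Tu_i\big(f(x_i)-z_i\big)\le C_0\|f\|_\G^2+\sum_{i=1}^Tu_i^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\delta_x$ denote evaluation at $x$. For a finite linear combination $\xi$ of evaluations, put $\|\xi\|_*=\sup_{g\in\G}|\xi(g)|$. Let $S_n=\sum_{i\le n}\epsilon_i\delta_{x_i}$, with predictable $x_i$.

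By Doob's inequality, $\max_{i\le n}\|S_i\|_*\ge2\sqrt n$ has probability at most $\frac12$. The increments have norm at most one, and the walk restarted at a stopping time has the same form. Restarting each time the displacement reaches $2\sqrt n$, we obtain $\Prob(\max_{i\le n}\|S_i\|_*\ge3j\sqrt n)\le2^{-j}$. Hence $\E\max_{i\le n}\|S_i\|_*^4\lesssim n^2$.

Let $\tau$ be a bounded stopping time, and let $M_j$ be the maximum of $\|S_i-S_{2^j-1}\|_*$ over $2^j\le i<2^{j+1}$. H\"older's inequality gives
\[
\|S_\tau\|_*^4\le\Big(\sum_{2^j\le\tau}M_j\Big)^4\lesssim\tau\sum_{2^j\le\tau}2^{-j}M_j^4 .
\]
The event $\{\tau\ge2^j\}$ is determined before the $j$th block starts. So the last sum has expectation $\lesssim\sum_j2^j\Prob(\tau\ge2^j)\lesssim\E\tau$. By the Cauchy--Schwarz inequality, there is an absolute constant $C_0$ with
\begin{equation}\label{stopped}
\E\|S_\tau\|_*^2\le\tfrac12C_0\,\E\tau .
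\end{equation}

For $\alpha>0$, define
\[
U_\alpha(\xi)=\sup\ \E\big[C_0^{-1}\|\xi+\alpha S_\tau\|_*^2-\alpha^2\tau\big],
\]
where the supremum is over predictable inputs and bounded stopping times. This function is convex, and by \eqref{stopped} it lies between $\|\xi\|_*^2/C_0$ and $2\|\xi\|_*^2/C_0$. Prepending one step to the walk shows that it satisfies
\begin{equation}\label{semiconcave}
U(\xi+\alpha\delta_x)+U(\xi-\alpha\delta_x)-2U(\xi)\le2\alpha^2\qquad\text{for all }\xi,x .
\end{equation}
By optional stopping, it is the smallest majorant of $\|\cdot\|_*^2/C_0$ that does so. Inequality \eqref{semiconcave} with step $\alpha/2$ implies the same inequality with step $\alpha$, so $U_{\alpha/2}\ge U_\alpha$.

Hence $U_{2^{-j}}$ increases to a finite convex function $U$, with $U(0)=0$, that satisfies \eqref{semiconcave} for all $\alpha=2^{-j}$. The map $u\mapsto U(\xi+u\delta_x)-u^2$ is continuous and is concave on every dyadic grid, so it is concave.

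The estimator keeps the mirror variable $\xi_i=\xi_{i-1}+u_i\delta_{x_i}$, with $\xi_0=0$. It takes $2z_i$ to be a supergradient of $u\mapsto U(\xi_{i-1}+u\delta_{x_i})-u^2$ at $u=0$. Then $U(\xi_i)\le U(\xi_{i-1})+2z_iu_i+u_i^2$, and therefore
\[
2\xi_T(f)-C_0\|f\|_\G^2\le C_0^{-1}\|\xi_T\|_*^2\le U(\xi_T)\le\sum_{i=1}^T(2z_iu_i+u_i^2).
\]
This is \eqref{linearized}.
\end{proof}

We record a consequence. On a finite probability space, let $\zeta_i$ be martingale differences for a filtration in which the $x_i$ are predictable. Let $g$ be an arbitrary random element of a class $\G$ with $\Rad(\G)\le1$. If we feed the estimator $y_i=z_i+\lambda\zeta_i$, then $z_i$ is predictable and $\E\zeta_iz_i=0$. Taking expectations in \eqref{linearized} and optimizing over $\lambda>0$ gives
\begin{equation}\label{type}
\E\sum_i\zeta_ig(x_i)\le\Big(C_0\,\E\sum_i\zeta_i^2\Big)^{1/2}.
\end{equation}

The main step is to pass through one layer with no loss in $T$. Let $\Phi$ be the set of all functions on $[-1,1]$ that satisfy \eqref{smooth}.

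\begin{lemma}[Smooth Contraction]\label{lem:contraction}
There is an absolute constant $C_1$ such that $\Rad(\G)\le1$ implies $\Rad(\{\phi\circ g:\phi\in\Phi,\ g\in\G\})\le C_1$.
\end{lemma}

We describe $g$ at each scale by the mistakes of an online learner \cite{bps}, subsample to remove the horizon as in \cite{alon,bdr}, and chain with mutual information as in \cite{aav}. Ordinary chaining diverges here, because accuracy $\alpha$ costs about $\alpha^{-2}$ bits. The new step is to chain the \emph{tangent lines} of $\phi$ and to bound their contribution by \eqref{type}. The bits are then charged only against a remainder of order $\alpha^2$.

\begin{proof}
Fix $T$ and predictable inputs. Since $\Phi=-\Phi$, it suffices to show that $\E\sum\epsilon_i\phi(g_i)\lesssim\sqrt T$, where $\phi\in\Phi$ and $g\in\G$ are arbitrary functions of $\epsilon=(\epsilon_1,\dots,\epsilon_T)$, and $g_i=g(x_i)$. Choose $K$ with $4^K\ge T$, and let $\alpha_k=2^{-k}$.

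\emph{Describing $g$.} For each $k=1,\dots,K$, mark each time with probability $\pi_k=\min(1,\alpha_k^{-6}/T)$, independently of everything else. Run a copy of the estimator of Lemma~\ref{lem:mirror} as follows. At time $i$, compute its prediction $z$ for the input $x_i$. If $i$ is unmarked, feed it nothing. If $i$ is marked then, as long as $|g_i-z|>\alpha_k$, feed it the pair $(x_i,\ z+\alpha_k\sign(g_i-z))$ and recompute $z$. Let $z_i^k$ be the final prediction, clipped to $[-1,1]$.

Each fed pair has $2u(g_i-z)-u^2>\alpha_k^2$. By \eqref{linearized}, at most $C_0\alpha_k^{-2}$ pairs are fed in total. Let $E_i$ be the event that the first prediction at time $i$ misses $g_i$ by more than $\alpha_k$. It is independent of the mark at time $i$, so $\pi_k\sum_i\Prob(E_i)\le C_0\alpha_k^{-2}$. The expected number of times with $|g_i-z_i^k|>\alpha_k$ is at most $(1-\pi_k)\sum_i\Prob(E_i)\le C_0\alpha_k^4T$. Since $|g_i-z_i^k|\le2$, we get
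\begin{equation}\label{accuracy}
\E\sum_i(g_i-z_i^k)^2\lesssim\alpha_k^2T,\qquad\E\sum_i(g_i-z_i^k)^4\lesssim\alpha_k^4T .
\end{equation}
Record the list of times and signs of the fed pairs. This list and $\epsilon_1,\dots,\epsilon_{i-1}$ determine $z_i^k$. If there are $n_k$ marks, there are at most $(2n_k+1)^{C_0\alpha_k^{-2}}$ possible lists. Since $\E n_k\le\alpha_k^{-6}$, the entropy of the list given the marks is $\lesssim k4^k$.

\emph{Describing $\phi$.} The derivatives of the functions in $\Phi$ are bounded by $2$ and $1$-Lipschitz. They therefore have an $\alpha_k^2$-net in the uniform norm whose size has logarithm $\lesssim4^k$. Choose $\phi_k\in\Phi$ from the corresponding finite set, so that $|\phi'-\phi_k'|\le\alpha_k^2$ and $|\phi-\phi_k|\le\alpha_k^2$ on $[-1,1]$.

Let $J_k$ consist of all the marks, together with the lists and the functions $\phi_j$ of the levels $j\le k$. Let $\F_i^k$ be generated by $J_k$ and $\epsilon_1,\dots,\epsilon_i$, and put $\beta_i^k=\E[\epsilon_i\mid\F_{i-1}^k]$. For $k=0$ we have $\beta_i^0=0$, and we set $z_i^0=0$ and $\phi_0=0$. We also set $\beta_i^{K+1}=\epsilon_i$. The marks are independent of $\epsilon$, so \eqref{pinsker} and $T\le4^K$ give
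\begin{equation}\label{bits}
\E\sum_i(\beta_i^k)^2\lesssim k4^k,\qquad0\le k\le K+1 .
\end{equation}

\emph{Chaining.} Define the slopes and the remainders
\[
p_i^k=\phi_k'(z_i^k),\qquad\rho_i^k=\phi(g_i)-\phi_k(z_i^k)-p_i^k(g_i-z_i^k).
\]
We have $|p_i^k-\phi'(g_i)|\lesssim\alpha_k^2+|g_i-z_i^k|$ and $|\rho_i^k|\lesssim\alpha_k^2+(g_i-z_i^k)^2$. By \eqref{accuracy}, which is trivial for $k=0$,
\begin{equation}\label{small}
\E\sum_i(p_i^k-p_i^{k-1})^2\lesssim\alpha_k^2T\quad(k\ge1),\qquad\E\sum_i(\rho_i^k)^2\lesssim\alpha_k^4T\quad(k\ge0).
\end{equation}
Write $\epsilon_i=\sum_{k=0}^K(\beta_i^{k+1}-\beta_i^k)$. The $k$th difference has mean zero given $\F_{i-1}^k$, while $\phi_k(z_i^k)-p_i^kz_i^k$ is $\F_{i-1}^k$-measurable. Summing by parts in $k$ and using $p_i^0=0$, we find
\begin{align*}
\E\sum_i\epsilon_i\phi(g_i)
&=\sum_{k=0}^K\E\sum_i(\beta_i^{k+1}-\beta_i^k)(p_i^kg_i+\rho_i^k)\\
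&=\sum_{k=1}^K\E\sum_i(\epsilon_i-\beta_i^k)(p_i^k-p_i^{k-1})\,g_i+\sum_{k=0}^K\E\sum_i(\beta_i^{k+1}-\beta_i^k)\rho_i^k .
\end{align*}
For fixed $k$, the variables $(\epsilon_i-\beta_i^k)(p_i^k-p_i^{k-1})$ are martingale differences for $(\F_i^k)$, and $|\epsilon_i-\beta_i^k|\le2$. By \eqref{type} and \eqref{small}, the $k$th term of the first sum is $\lesssim2^{-k}\sqrt T$. By the Cauchy--Schwarz inequality, \eqref{bits} and \eqref{small}, the $k$th term of the second sum is $\lesssim\sqrt{k+1}\,2^{-k}\sqrt T$. Both bounds are summable in $k$.
\end{proof}

We can now treat the network one layer at a time. Let $\G_1=\{x^Tw:\|w\|\le1\}$, and let $\G_{l+1}$ be the absolutely convex hull of $\{C_1^{-1}\phi\circ g:\phi\in\Phi,\ g\in\G_l\}$. By Lemma~\ref{lem:contraction}, $\Rad(\G_l)\le1$ for all $l$.

If $\|g\|_{\G_l}<t$, then $g/t\in\G_l$, and the function $s\mapsto\sigma(ts)/(t+t^2)$ belongs to $\Phi$. Hence $\|\sigma\circ g\|_{\G_{l+1}}\le C_1(t+t^2)$. Let $\mathbf t_l$ be the vector of the $\G_l$-norms of the preactivations in layer $l$. Then $\|\mathbf t_1\|\le\|W_1\|$, and the Cauchy--Schwarz inequality applied to each row of $W_{l+1}$ gives
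\[
\|\mathbf t_{l+1}\|\le C_1\|W_{l+1}\|\,\|\mathbf t_l\|\,(1+\|\mathbf t_l\|).
\]
Thus $\|f(\cdot,w)\|_{\G_L}\le P_L$, and Lemma~\ref{lem:mirror} applied to $\G_L$ proves the theorem. \hfill$\square$

\section{Other Results}\label{sec:other}

\subsection{Unit Gain for ReLU Networks}

Theorem~\ref{thm:rectified} shows that ReLU networks need a penalty of order $\log d$, however large the gain. For two layers, nearly the same penalty suffices for gain one. We write $s_+=\max(s,0)$.

\begin{theorem}\label{thm:relu}
There is an absolute constant $C_2$ such that, for every $d\ge16$, some estimator satisfies
\[
\sum_{i=1}^Te_i^2\le C_2\,\log d\,\log\log d\,\Big(\sum_j|c_j|\,\|w_j\|\Big)^2+\sum_{i=1}^Tv_i^2
\]
for all networks $f(x)=\sum_jc_j(x^Tw_j)_+$ of any width and all data.
\end{theorem}

\begin{proof}
Since $s_+=(s+|s|)/2$, Lemma~\ref{lem:mirror} and rescaling reduce the claim to
\begin{equation}\label{absolute}
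\Big|\E\sum_{i=1}^T\chi\,\epsilon_i|s_i|\Big|\lesssim\sqrt{T\log d\,\log\log d},\qquad s_i=x_i^Tw,
\end{equation}
where $\chi\in\{\pm1\}$ and $w$, with $\|w\|\le1$, are arbitrary functions of $\epsilon$. By adding one coordinate, on which $w$ vanishes, we may assume that $\|x_i\|=1$ in dimension $d'=d+1$.

Let $Z\sim N(0,I_{d'})$ be independent of $\epsilon$. For $\lambda\ge1$, put
\[
q(s)=\Prob\big(1<|s+Z_1/\lambda|\le2\big)=\frac\lambda{\sqrt{2\pi}}\int_{1<|y|\le2}e^{-\lambda^2(y-s)^2/2}\,dy .
\]
This is an even entire function. For complex $|s|\le\frac14$ we have $\operatorname{Re}(y-s)^2\ge\frac12$ in the integral, so $|q(s)|\le1$. The Schwarz lemma then gives $|q(s)-q(0)|\le32|s|^2$ on that disc, and the same bound clearly holds for all real $s$. Together with Chebyshev's inequality, this shows that
\begin{equation}\label{bump}
q(s)-q(0)\lesssim\min(s^2,s^{-2})\qquad(s\in\R).
\end{equation}
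By a change of variables,
\begin{equation}\label{scales}
\int_0^\infty\big(q(s/\alpha)-q(0)\big)\,d\alpha=\kappa|s|,\qquad\kappa=\int_0^\infty\frac{q(u)-q(0)}{u^2}\,du .
\end{equation}
Dominated convergence gives $\kappa\to\frac12$ as $\lambda\to\infty$. So $\kappa\ge\frac14$ once $\lambda$ exceeds an absolute constant $\lambda_0\ge1$. Take $\lambda^2=\lambda_0^2+2\log\log d$, so that $q(0)\le e^{-\lambda^2/2}\le1/\log d$. We insert \eqref{scales} into \eqref{absolute} and split the range of $\alpha$.

The part of \eqref{scales} with $\alpha>8$ is analytic and bounded by $16$ on the disc $|s|\le2$. The sum of the absolute values of its Taylor coefficients is therefore $\lesssim1$. Each power $(x^Tw)^j$ is the inner product of $x^{\otimes j}$ and $w^{\otimes j}$, so it contributes at most $\sqrt T$. This part thus contributes $\lesssim\sqrt T$. So does the constant $q(0)$, integrated over $\alpha\le8$.

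For $\alpha\le8$, apply \eqref{pinsker} with $J=(\chi,\tilde w)$, where $\tilde w=w+\alpha Z/\lambda$. The capacity bound for the Gaussian channel gives
\[
2I(\epsilon;J)\le2\log2+d'\log\Big(1+\frac{\lambda^2}{d'\alpha^2}\Big)\lesssim\min\Big(\frac{\lambda^2}{\alpha^2},\ \frac{\lambda\sqrt d}\alpha\Big).
\]
The indicator of $\{\alpha<|x_i^T\tilde w|\le2\alpha\}$ is a function of $J$ and $\epsilon_1,\dots,\epsilon_{i-1}$, and its mean given $\epsilon$ is $q(s_i/\alpha)$. Replacing $q(s_i/\alpha)$ by this indicator, and then $\epsilon_i$ by $\beta_i$, we obtain
\[
\Big|\E\sum_i\chi\,\epsilon_i\,q(s_i/\alpha)\Big|\le\Big(2I(\epsilon;J)\ \E\sum_iq(s_i/\alpha)\Big)^{1/2}.
\]
Over $0<\alpha\le1/d$, the second bound on $I(\epsilon;J)$ and $q\le1$ show that the integral of the right side is $\lesssim\sqrt{\lambda T}$. Over $1/d<\alpha\le8$, the first bound and the Cauchy--Schwarz inequality show that it is
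\[
\lesssim\lambda\sqrt{\log(8d)}\ \Big(T\sup_s\int_{1/d}^8q(s/\alpha)\frac{d\alpha}\alpha\Big)^{1/2}.
\]
By \eqref{bump}, the last integral is $\lesssim1+q(0)\log(8d)\lesssim1$. This proves \eqref{absolute}.
\end{proof}

For the leaky ReLU neuron, the best constant $C$ therefore changes behavior at $\gamma_*$. It is bounded in $d$ for $\gamma>\gamma_*$, and it is $(\log d)^{1+o(1)}$ for $1\le\gamma<\gamma_*$. Lemma~\ref{lem:mirror} and Theorem~\ref{thm:rectified} also give $\Rad(\{|x^Tw|:\|w\|\le1\})\gtrsim\sqrt{\log d}$. So Lemma~\ref{lem:contraction} is false for Lipschitz functions, even when $\G$ is the linear class.

\subsection{The Largest Risk-Sensitive Exponent}

For a linear Gaussian model with persistently exciting inputs, no estimator tolerates an exponent above $1/2$ in the exponential cost; see \cite{hsk96} and \cite[Sec.~III-A]{ah}. For a neuron, the corresponding limit is $1/(2\gamma_\eta)$.

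\begin{corollary}
In the setting of Theorem~\ref{thm:main}, let $w\sim N(0,\frac\eta hI)$ and $v_i\sim N(0,1)$ be independent, and let the inputs be deterministic and revealed one at a time. Consider the cost $\E\exp(\frac\theta2\sum_{i=1}^Te_i^2)$. If $0<\theta<1/\gamma_\eta$, then SSMD has finite cost for all $d$, $T$ and inputs. If $\theta>1/\gamma_\eta$ and $d$ is large enough, then every measurable estimator has infinite cost on some finite input sequence.
\end{corollary}

\begin{proof}
Let $D$ be the denominator in \eqref{minimax}, regarded as a function of $(w,\{y_i\})$. Up to a constant factor, the cost is $\int\exp(\frac12(\theta\sum e_i^2-D))\,dw\,dy$. For SSMD the exponent is at most $-\frac12(1-\theta\gamma_\eta)D$, which proves the first claim.

Let $\theta>1/\gamma_\eta$. By the proof of Theorem~\ref{thm:main}, we can choose the experiment, $\tau$ and $K$ in Lemma~\ref{lem:recycle} so that $\E(\theta\sum e_i^2-D)\ge ct^2$ for all estimators and all large $t$, with $c>0$. Add to the scaled weights and outputs an independent vector that is uniform on the unit cube. Given this vector, the predictions are still those of an estimator for the original instance, and each $\sigma(x_i^Tw)$ moves by $O(1)$. Hence the limits in \eqref{energies} are unchanged, and the expectation still tends to infinity with $t$.

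For each realization of the instance, restrict the integral to the translated cube and apply Jensen's inequality. This shows that the logarithm of the cost, averaged over the input sequences of the instance, exceeds every bound. There are finitely many such sequences and they do not depend on $t$, so one of them has infinite cost.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We determined how far the minimax optimality of mirror descent extends to neural networks when the guarantee must hold globally and in every dimension. For a leaky ReLU neuron, SSMD is exactly optimal, and the smallest possible gain is governed by the Kantorovich constant. No other nonzero homogeneous network has a finite gain, whereas smooth networks of any depth have gain one.

Our lower bounds use inputs that are not known in advance, and their effect grows only logarithmically with the dimension. The estimators of Theorems~\ref{thm:smooth} and~\ref{thm:relu} are not shown to be computationally efficient. It also remains open whether the factor $\log\log d$ in Theorem~\ref{thm:relu} is needed, and how the best penalty grows with the depth.

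\end{document}
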